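# The Cancellation of Bias in Principal Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal curve algorithm has two biases. Noise pushes the fit away from its centers of curvature, and the smoother pulls it towards them. We ask how completely a single smoother can make the two cancel for all shapes at once, and whether the algorithm then converges.

The data come from a fixed smooth positive density on a smooth closed $d$-dimensional surface, plus spherical Gaussian noise with small known standard deviation $\sigma$. The smoother uses Gaussian weights in arc length, or the heat kernel when $d>1$. Its bandwidth $h$ is a fixed multiple of $\sigma$. The start is a smooth closed surface onto which the true one projects diffeomorphically.

We prove that the algorithm converges geometrically when $h^2>2\sigma^2/e$. At $h=\sigma$ the biases cancel at order $\sigma^2$. For a uniform density, the term left at order $\sigma^4$ is a contraction of the Ricci curvature, so a uniformly sampled curve is recovered with error $O(\sigma^6)$. An explicit linear correction of the smoother gives $O(\sigma^6)$ in every dimension and for nonuniform densities. The results also hold, with high probability and an additional error $O(\sigma\sqrt{\log n/(n\sigma^d)})$, for samples of size $n\ge\sigma^{-d-3}$ polynomial in $1/\sigma$.

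The cancellation stops at sixth order. In one step from the true curve, no coordinatewise linear smoother that sees only arc length and the design has bias $o(\sigma^6)$ for all closed curves in $\mathbb R^4$.

# Chapter 1. Introduction

Suppose that a cloud of points is scattered about an unknown curve. The algorithm of Hastie (1984) and Hastie and Stuetzle (1989) projects the points onto a trial curve, smooths each coordinate against the positions of the projections, and repeats.

Neither step is faithful to the generating curve. Around a bend, the points that project to a given spot have their mean outside the bend. This is *model bias*. Averaging along the curve moves the result back inside. This is *estimation bias*. Hastie observed that the two partly offset each other, and found the offsetting span for a circle and, by simulation, for a sine wave.

We ask how far this goes when the shape is unknown. Each bias is of order $\sigma^2$, so one would expect a well chosen span to leave an error of order $\sigma^4$. For a uniformly sampled closed curve, the ordinary Gaussian kernel in fact leaves $O(\sigma^6)$. Since this is useful only if the iteration is stable at that span, we also prove that it converges.

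- Chapter 2 motivates the choice of smoother.
- Chapter 3 defines the algorithm and states the results.
- Chapter 4 computes the bias of one step, and shows why order six is the limit.
- Chapter 5 proves convergence, for distributions and data sets together.
- Chapter 6 checks the formulas on examples.
- Chapter 7 compares the results with earlier work.

# Chapter 2. Background and motivation

## 2.1. The two biases on a circle.

Sample a plane circle of radius $\rho$ uniformly and add $N(0,\sigma^2I)$ noise. Hastie (1984, Section 4.4) showed that the conditional means lie on a circle of radius
$$r^*=\mathbf E\sqrt{(\rho+\sigma Z_1)^2+\sigma^2Z_2^2}\approx\rho+\frac{\sigma^2}{2\rho}.$$
A symmetric kernel with variance $h^2$ in arc length shrinks the radius by about $h^2/(2\rho)$. The leading terms cancel at $h=\sigma$, whatever $\rho$ may be.

## 2.2. A second cancellation.

Put $s=\sigma^2/\rho^2$. Carrying the expansion further gives
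$$r^*/\rho=1+\tfrac12s+\tfrac18s^2+\tfrac3{16}s^3+O(s^4).\tag{2.1}$$
The first three terms are those of $e^{s/2}$. The Gaussian kernel with $h=\sigma$ multiplies the radius by exactly $e^{-s/2}$. For two orders, then, the model bias acts like the heat equation run backwards along the circle. We shall see that this holds on every uniformly sampled curve, and that on a surface the discrepancy is measured by intrinsic curvature.

# Chapter 3. The model and the algorithm

We state the results here and prove them in the next two chapters.

## 3.1. The model.

Let $M\subset\mathbb R^p$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le d<p$. We call it a closed surface whatever its dimension. We observe
$$X=Y+\sigma Z,$$
where $Y$ has a smooth positive density $w=e^\ell$ on $M$, and $Z\sim N(0,I_p)$ is independent of $Y$. Both $M$ and $w$ stay fixed as $\sigma\to0$.

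Write $\iota$ for the inclusion of $M$, $\mathrm{II}$ for its second fundamental form and $\nabla^\perp$ for the normal connection. The mean curvature vector is $H=\operatorname{tr}\mathrm{II}=\Delta\iota$. For a symmetric tensor $E$, put $\mathrm{II}(E)=\sum E_{ij}\mathrm{II}_{ij}$ in an orthonormal frame.

The *graph* of a normal field $u$ is $\{z+u(z):z\in M\}$. For small $u$, its Hausdorff distance from $M$ is $\sup|u|$.

The algorithm is applied to a measure $Q$, and we treat two cases together.

- In the *distribution case*, $Q$ is the law of $X$, and we set $\varepsilon_n=0$.
- In the *sample case*, $Q$ is the empirical law of $n$ independent copies of $X$, where $\sigma^{-d-3}\le n\le\sigma^{-a_0}$ for some fixed $a_0$. We set $\varepsilon_n=\sqrt{\log n/(n\sigma^d)}$. The same sample is used at every iteration.

## 3.2. The algorithm.

For a closed surface $\Sigma$, let $\pi_\Sigma$ be the nearest point projection, with any measurable rule for ties, and write $\pi=\pi_M$. Let $K_t$ be the kernel of $P_t=e^{t\Delta/2}$ on $\Sigma$. On a curve, $K_t$ is the Gaussian density of variance $t$ in arc length, wrapped around the curve.

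Fix $c>0$ and put $h=c\sigma$ and $t=h^2$. The *plain smoother* is
$$q(z)=\int K_t(z,\pi_\Sigma x)\,dQ(x),\qquad F(z)=\frac1{q(z)}\int x\,K_t(z,\pi_\Sigma x)\,dQ(x),\qquad z\in\Sigma.\tag{3.1}$$
One iteration replaces $\Sigma$ by $F(\Sigma)$.

For functions $l$ and $\phi$ on $\Sigma$, define
$$\mathcal C_l\phi=\Big\langle\tfrac14\mathrm{Ric}+\nabla^2l+\tfrac12\nabla l\otimes\nabla l,\ \nabla^2\phi\Big\rangle+\tfrac12\langle\nabla l,\nabla\Delta\phi\rangle .$$
The *corrected smoother* replaces $F$, coordinate by coordinate, with
$$F^*=F-t^2P_t\,\mathcal C_{\log q}F.\tag{3.2}$$
We use it only with $c=1$. Both smoothers are linear in the responses. Their weights depend only on the bandwidth, the intrinsic metric of $\Sigma$, and the *design*, that is, the law of the projected points.

**Definition.** A smooth closed surface $\Sigma$ is *admissible* if $\pi_\Sigma$ is unique and smooth near $M$ and restricts to a diffeomorphism $M\to\Sigma$.

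An admissible surface need not be close to $M$. For example, if $M$ is a smooth radial graph about a point, every sphere centered at that point is admissible.

## 3.3. The results.

Constants, and the meaning of "small $\sigma$", may depend on $M,w,c,a_0$, the starting surface and the number $\theta$ below. In the sample case, Theorems 3.1 and 3.2 hold with probability at least $1-1/n$.

**Theorem 3.1.** *Let $2/(ec^2)<\theta<1$, and start from an admissible surface. For small $\sigma$, the $j$th iterate, $j\ge1$, is the graph of a $C^4$ normal field $u_j$. There is a $C^4$ normal field $u_\infty$, whose graph is fixed by the algorithm, such that*
$$\sup|u_j-u_\infty|\le C\sigma^2\theta^j .$$
*Any two admissible starts give the same limit once $\sigma$ is small.*

Since $2/e<1$, the bandwidth $h=\sigma$ is covered. Define the normal field
$$B=\mathrm{II}\Big(\tfrac14\mathrm{Ric}+\nabla^2\ell+\tfrac12\nabla\ell\otimes\nabla\ell\Big)+\tfrac12\nabla^\perp_{\nabla\ell}H.\tag{3.3}$$

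**Theorem 3.2.** *The limit in Theorem 3.1 satisfies the following, uniformly on $M$.*

*(a) With the plain smoother, $u_\infty=\frac12(h^2-\sigma^2)H+O(\sigma^4+\sigma\varepsilon_n)$.*

*(b) With the plain smoother and $h=\sigma$, $u_\infty=\sigma^4B+O(\sigma^6+\sigma\varepsilon_n)$.*

*(c) With the corrected smoother and $h=\sigma$, $u_\infty=O(\sigma^6+\sigma\varepsilon_n)$.*

**Corollary.** *If $w$ is constant, then $B=\frac14\mathrm{II}(\mathrm{Ric})$. For $d=2$ this is the Gaussian curvature times $H/4$. For $d=1$ it is zero, so the plain smoother with $h=\sigma$ already has error $O(\sigma^6+\sigma\varepsilon_n)$.*

Could a better smoother cancel the next term too? Following Hastie, we examine one step from the true curve in the distribution case. Let $\lambda_f(x)$ be the parameter of the point of $f$ nearest to $x$.

**Theorem 3.3.** *There are smooth embedded unit speed curves $f_1,f_2:\mathbb R/2\pi\mathbb Z\to\mathbb R^4$ and a constant $c_0>0$ with the following properties. When $Y$ is uniform on $f_i$, the index $\lambda_{f_i}(X)$ is uniform. Put $m_i(\lambda)=\mathbf E(X\mid\lambda_{f_i}(X)=\lambda)$. For all small $\sigma$ and every linear operator $\mathcal S$ on real functions of $\lambda$, applied coordinatewise, there is an $i$ such that some point of $\mathcal Sm_i$ is at distance at least $c_0\sigma^6$ from the curve $f_i$.*

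The two curves have the same length and the same design. A linear smoother that depends only on these and on $\sigma$ must therefore apply the same $\mathcal S$ to both.

# Chapter 4. Theory for the bias of one step

In this chapter $Q$ is the law of $X$. An *expansion* is an asymptotic series in $\sigma^2$ that is valid in every $C^k$ norm.

## 4.1. The bias has an expansion.

**Theorem 4.1.** *Let $\Sigma$ be admissible, and let $G=(\pi_\Sigma|_M)^{-1}$. Then $q$, $F$ and $F^*$ have expansions, whose leading terms are the density of $\pi_\Sigma Y$, $G$ and $G$ respectively. For either smoother, the new surface is the graph of a normal field with an expansion*
$$\sigma^2b_1(\Sigma)+\sigma^4b_2(\Sigma)+\cdots.$$
*Over a smooth compact one-parameter family of admissible surfaces, the coefficients are smooth in the parameter and the remainders are uniform.*

**Proof.** Choose $\nu_0>0$ so that $y\mapsto\pi_\Sigma(y+\nu)$ is a diffeomorphism $M\to\Sigma$ whenever $|\nu|\le2\nu_0$. Let $G(\cdot,\nu)$ be its inverse, and let $w(\cdot,\nu)$ be the density of $\pi_\Sigma(Y+\nu)$. Both are jointly smooth.

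The event $|\sigma Z|>\nu_0$ contributes less than any power of $\sigma$ to $(q,qF)$, because each derivative of $K_t$ is bounded by a power of $1/t$. The remaining contribution is $P_t(\mu,\mu m)$, where
$$(\mu,\mu m)(z)=\mathbf E\big[(1,\ G(z,\sigma Z)+\sigma Z)\,w(z,\sigma Z);\ |\sigma Z|\le\nu_0\big].\tag{4.1}$$
Apply Taylor's theorem in $\sigma Z$. The odd terms have mean zero, so $(\mu,\mu m)$ has an expansion.

For smooth $\phi$ we also have $P_t\phi=\sum_{j<N}(t\Delta/2)^j\phi/j!+O(t^N)$ in every $C^k$. Since $w(\cdot,0)>0$, the claims about $q$, $F$ and $F^*$ follow.

For small $\sigma$, the map $\pi\circ F$ is a diffeomorphism close to $G$. The new surface is the graph of $(F-\pi\circ F)\circ(\pi\circ F)^{-1}$, and likewise for $F^*$. Composition and inversion preserve expansions. Every step is smooth and uniform in an additional parameter. ∎

## 4.2. The first two coefficients.

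**Theorem 4.2.** *For the plain smoother, $b_1(M)=\frac12(c^2-1)H$, and $b_2(M)=B$ when $c=1$. For the corrected smoother, $b_1(M)=b_2(M)=0$.*

We first need the model bias. Let $A_y$ be the shape operator in the normal direction $y$, and let $\Theta=\sum_\alpha A_\alpha^2$, summed over an orthonormal normal frame. Put $\tau=\nabla\ell$. The Gauss and Codazzi equations give
$$\mathrm{Ric}=A_H-\Theta,\qquad\nabla_i\mathrm{II}_{ij}=\nabla^\perp_jH .$$
Repeated indices are summed.

**Lemma 4.2.1.** *When $\Sigma=M$, the function $m$ of (4.1) is $\iota-\frac12\sigma^2H+\sigma^4m_2+O(\sigma^6)$, where*
$$m_2=\tfrac18\big[\Delta^\perp H+\mathrm{II}(A_H-2\Theta)\big]+\tfrac12\nabla^\perp_\tau H+\tfrac12\mathrm{II}(\nabla^2\ell+\tau\otimes\tau).$$

**Proof.** Write a point near $M$ as $a+y$, with $a\in M$ and $y$ normal at $a$. The Euclidean volume element is $J\,da\,dy$, where $J=\det(I-A_y)$. The Euclidean Laplacian is
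$$\bar\Delta=J^{-1}\nabla_i\,J\,[(I-A_y)^{-2}]_{ij}\nabla_j+J^{-1}\partial_\alpha J\,\partial_\alpha .$$
Here $\nabla_i$ differentiates in $a$ with $y$ parallel, and $\partial_\alpha$ differentiates in $y$. At $y=0$ this reduces to
$$\bar\Delta=\Delta-\partial_H+\Delta_y.\tag{4.2}$$
For a smooth function $U$ near $M$, with the truncation of (4.1) understood,
$$\mathbf EU(X)=\int_Mw\,\big(U+\tfrac12\sigma^2\bar\Delta U+\tfrac18\sigma^4\bar\Delta^2U\big)+O(\sigma^6).\tag{4.3}$$
Taking $U$ independent of $y$ gives $\mu=w+\frac12\sigma^2\Delta w+O(\sigma^4)$.

The field $m-\iota$ is normal. To find it, take $U=\langle y,\xi(a)\rangle$ for a normal field $\xi$, so that $\mathbf EU(X)=\int\mu\langle m-\iota,\xi\rangle$. We have $\partial_\xi\log J=-\operatorname{tr}[(I-A_y)^{-1}A_\xi]$. Together with Codazzi's equation this gives
$$\begin{aligned}\bar\Delta U={}&-\langle H,\xi\rangle+\langle y,\Delta^\perp\xi\rangle-\operatorname{tr}(A_yA_\xi)\\&+2(A_y)_{ij}\langle y,\nabla^\perp_i\nabla^\perp_j\xi\rangle+\langle y,\nabla^\perp_iH\rangle\langle y,\nabla^\perp_i\xi\rangle-\operatorname{tr}(A_y^2A_\xi)+O(|y|^3).\end{aligned}$$
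By (4.2), on $M$,
$$\begin{aligned}\bar\Delta^2U={}&-\Delta\langle H,\xi\rangle-\langle H,\Delta^\perp\xi\rangle+\langle\mathrm{II}(A_H-2\Theta),\xi\rangle\\&+4\langle\mathrm{II}_{ij},\nabla^\perp_i\nabla^\perp_j\xi\rangle+2\langle\nabla^\perp_iH,\nabla^\perp_i\xi\rangle .\end{aligned}$$
Integration by parts gives $\int w\bar\Delta^2U=\int\langle V,\xi\rangle$, where
$$\begin{aligned}V&=-(\Delta w)H-\Delta^\perp(wH)+w\,\mathrm{II}(A_H-2\Theta)+4\nabla_j\nabla_i(w\mathrm{II}_{ij})-2\nabla_i^\perp(w\nabla_i^\perp H)\\&=-2(\Delta w)H+w\big[\Delta^\perp H+\mathrm{II}(A_H-2\Theta)\big]+4\nabla^\perp_{\nabla w}H+4\,\mathrm{II}(\nabla^2w).\end{aligned}$$
Thus $\mu(m-\iota)=-\frac12\sigma^2wH+\frac18\sigma^4V+O(\sigma^6)$. On dividing by $\mu$, the terms in $(\Delta w)H$ cancel. Finally, $\nabla^2w/w=\nabla^2\ell+\tau\otimes\tau$. ∎

**Proof of Theorem 4.2.** Up to a negligible error, $F=\mathcal S_tm$, where $\mathcal S_t\phi=P_t(\mu\phi)/P_t\mu$. Differentiation gives
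$$\partial_t\mathcal S_t\phi=\tfrac12\Delta\mathcal S_t\phi+\langle\nabla\log P_t\mu,\nabla\mathcal S_t\phi\rangle .$$
Put $\mathcal L=\frac12\Delta+\partial_\tau$. The expansion of $\mu$ begins with $w$, so for some tangent field $\tau_1$,
$$\mathcal S_t\phi=\phi+t\mathcal L\phi+t^2\big(\tfrac12\mathcal L^2\phi+\partial_{\tau_1}\phi\big)+O(t^3).$$
Since $\mathcal L\iota=\frac12H+\tau$, we get $F=\iota+\frac12(t-\sigma^2)H+t\tau+O(\sigma^4)$. The normal part gives $b_1(M)$.

Now let $t=\sigma^2$. Then $F=\iota+t\tau+t^2F_2+O(t^3)$, with
$$F_2=m_2-\tfrac14\mathcal LH+\tfrac12\mathcal L\tau+\tau_1 .$$
Here $\mathcal L$ acts on each Euclidean coordinate. By the Gauss and Weingarten formulas,
$$(\mathcal LH)^\perp=\tfrac12\Delta^\perp H-\tfrac12\mathrm{II}(A_H)+\nabla^\perp_\tau H,\qquad(\mathcal L\tau)^\perp=\mathrm{II}(\nabla^2\ell)+\tfrac12\nabla^\perp_\tau H+\mathrm{II}(\tau\otimes\tau).$$
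Over the tangential displacement $t\tau$, the surface $M$ itself rises by $\frac12t^2\mathrm{II}(\tau\otimes\tau)$. Therefore
$$b_2(M)=F_2^\perp-\tfrac12\mathrm{II}(\tau\otimes\tau)=m_2-\tfrac18\Delta^\perp H+\tfrac18\mathrm{II}(A_H)+\tfrac12\mathrm{II}(\nabla^2\ell).$$
Substitute Lemma 4.2.1. The terms $\Delta^\perp H$ cancel, and the remaining terms free of $\ell$ sum to $\frac14\mathrm{II}(A_H-\Theta)=\frac14\mathrm{II}(\mathrm{Ric})$. The result is $B$.

The correction (3.2) subtracts $t^2\mathcal C_\ell\iota+O(t^3)$. Because $\nabla^2\iota=\mathrm{II}$ and $\Delta\iota=H$, the normal part of $\mathcal C_\ell\iota$ is exactly $B$. ∎

## 4.3. The cancellation stops at sixth order.

**Proof of Theorem 3.3.** In $\mathbb C^2$, consider the unit speed curves
$$f^a(\lambda)=(ae^{i\lambda},be^{2i\lambda}),\qquad b=\tfrac12\sqrt{1-a^2}.$$
They are embedded for $0<a\le1$. The model is invariant under conjugation and under $(x_1,x_2)\mapsto(e^{i\phi}x_1,e^{2i\phi}x_2)$, and the projection is almost surely unique. So the projection index $\lambda(X)$ is uniform, and
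$$\mathbf E(X_1\mid\lambda(X)=\lambda)=\alpha_a\,ae^{i\lambda},\qquad a\alpha_a=\mathbf E\operatorname{Re}\big(X_1e^{-i\lambda(X)}\big).$$
In the last expectation we may take $Y=(a,b)$.

For small $\nu\in\mathbb C^2$, let $\lambda_a(\nu)$ be the critical point near $0$ of
$$a\operatorname{Re}\big((a+\nu_1)e^{-i\lambda}\big)+b\operatorname{Re}\big((b+\nu_2)e^{-2i\lambda}\big).\tag{4.4}$$
The second derivative of (4.4) at $\lambda=0$, $\nu=0$ is $-1$. Hence $\lambda_a(\nu)$ is smooth in $(a,b,\nu)$, including at $a=0$. For fixed $a>0$ and small $\nu$, it is the projection index of $(a,b)+\nu$.

Put $V(a,\nu)=\operatorname{Re}((a+\nu_1)e^{-i\lambda_a(\nu)})$. For $a>0$, Taylor's theorem shows that $a\alpha_a$ has an asymptotic series in $\sigma^2$, in which the coefficient of $\sigma^6$ is
$$\gamma(a)=\tfrac1{48}\Delta_\nu^3V(a,0).$$
We evaluate $\gamma$ at the two ends of the family, using the polar identity
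$$\Delta(r^j\cos k\vartheta)=(j^2-k^2)\,r^{j-2}\cos k\vartheta .$$

At $a=1$ we have $V=|1+\nu_1|$. This gives (2.1), and $\gamma(1)=3/16$.

At $a=0$, write $\frac12+\nu_2=re^{i\vartheta}$, so that $\lambda_0=\vartheta/2$. Then $V(0,\nu)$ is odd in $\nu_1$, and $\gamma(0)=0$. Differentiating the critical point equation of (4.4) gives $\partial_a\lambda_a|_{a=0}=\operatorname{Im}(\nu_1e^{-i\vartheta/2})/(2r)$. Therefore
$$\partial_aV(0,\nu)=\cos(\vartheta/2)+\frac{[\operatorname{Im}(\nu_1e^{-i\vartheta/2})]^2}{2r}.$$
Averaging over $\nu_1$ turns the second term into $\sigma^2/(2r)$. The polar identity at $r=\frac12$ now gives
$$\gamma'(0)=\frac1{48}\Big(-\frac14\Big)\frac{15}4\cdot\frac{63}4\cdot2^6+\frac12\cdot\frac98\cdot2^5=-\frac{27}{16}.$$

We can thus fix a small $a>0$ with $\gamma(a)/a\ne\gamma(1)$. Take $f_1=f^1$ and $f_2=f^a$. Both $\alpha_1$ and $\alpha_a$ tend to $1$, and $|\alpha_1-\alpha_a|\ge c_1\sigma^6$ for some $c_1>0$ and all small $\sigma$.

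Let $\beta$ be the modulus of $\mathcal S\cos+i\,\mathcal S\sin$ at $\lambda=0$. Comparing the moduli of first coordinates, we see that the two fitted points at $\lambda=0$ lie at distances at least $|\alpha_1\beta-1|$ and $a|\alpha_a\beta-1|$ from their curves. Whatever $\beta$ is, one of these is at least $c_0\sigma^6$. ∎

# Chapter 5. Theory for the algorithm

## 5.1. A change of scale.

Dilate space by $1/\sigma$ and multiply $Q$ by $\sigma^{-d}$, keeping the same letters. The algorithm is unchanged, with $t=c^2$ and standard Gaussian noise. In the new units:

- $w$ is bounded above and away from zero.
- $\mathrm{II}$, $\nabla w$, the second derivative of $\pi$ near $M$, and each of their derivatives are $O(\sigma)$.
- Geodesic and Euclidean distances on $M$ are uniformly comparable, and balls of radius $r$ have volume at most $Cr^d$.

Let $\|\cdot\|_{k,z}$ be the Hölder $C^{k,1/2}$ norm in normal coordinates on the unit ball of $M$ about $z$. Let $\|\cdot\|_k$ be its supremum over $z$. Put
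$$\delta=\sigma^{1/2},\qquad R=\log(1/\sigma),\qquad\mathcal U=\{u\text{ normal}:\|u\|_4\le\delta\}.$$
The letter $\eta$ denotes any quantity that is $O(\sigma^\beta)$ for some $\beta>0$. It absorbs powers of $R$.

We use the usual Hölder bounds for composition and inversion. If $\chi,\chi':M\to M$ are close to $\iota$ in $\|\cdot\|_4$, they are diffeomorphisms, and for $k=3,4$,
$$\begin{gathered}\|\phi\circ\chi\|_k\le C\|\phi\|_k,\qquad\|\phi\circ\chi-\phi\circ\chi'\|_k\le C\|\phi\|_{k+1}\|\chi-\chi'\|_k,\\\|\chi^{-1}-\iota\|_4\le C\|\chi-\iota\|_4,\qquad\|\chi^{-1}-\chi'^{-1}\|_3\le C\|\chi-\chi'\|_3 .\end{gathered}\tag{5.1}$$
If $W:M\to\mathbb R^p$ is small in $\|\cdot\|_4$, the image of $\iota+W$ is the graph of
$$\Gamma W=(\iota+W-\psi)\circ\psi^{-1},\qquad\psi=\pi\circ(\iota+W).$$
By (5.1),
$$\|\Gamma W\|_4\le C\|W\|_4,\qquad\|\Gamma W-\Gamma W'\|_3\le C\|W-W'\|_3.\tag{5.2}$$

Let $Tu$ be the normal field produced by one iteration from the graph of $u$. Let $L=-\Delta P_t$ on $M$, acting on each coordinate. The main step is that $T$ is nearly $L$.

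**Theorem 5.1.** *For small $\sigma$ and either smoother, $T$ is defined on $\mathcal U$, and for all $u,v\in\mathcal U$,*
$$\|Tu-Lu\|_4\le\eta\delta,\qquad\|Tu-Tv-L(u-v)\|_3\le\eta\|u-v\|_3 .$$
*In the sample case this holds on a single event of probability $1-O(n^{-2})$.*

The proof needs four lemmas. Throughout, $u,v\in\mathcal U$ and $\zeta=u-v$.

## 5.2. The smoothing step.

Identify the graph of $u$ with $M$ through $f_u=\iota+u$. Its metric is $g_u=g-2\langle\mathrm{II},u\rangle+du\cdot du$, so
$$\|g_u-g_v\|_{k-1}\le C\delta\|\zeta\|_k,\qquad k=3,4.\tag{5.3}$$
Let $K^u$ be its heat kernel, and write $K=K^0$.

**Lemma 5.1.1.** *For fixed $t>0$, $k\in\{3,4\}$ and $0\le j\le2$,*
$$\|\nabla_a^jK^u_t(\cdot,a)\|_{k,z}\le Ce^{-|z-a|},\qquad\|\nabla_a^j(K_t^u-K_t^v)(\cdot,a)\|_{k,z}\le C\delta\|\zeta\|_k\,e^{-|z-a|}.$$
*For $u=0$, the first bound holds for all $j$ and $k$.*

**Proof.** We use two standard facts.

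- For metrics uniformly equivalent to a complete metric with Ricci curvature bounded below, the heat kernel satisfies a Gaussian upper bound on bounded time intervals (Saloff-Coste 1992). Here it reads $K_s^u(z,a)\le Cs^{-d/2}e^{-|z-a|^2/(Cs)}$.
- For a uniformly parabolic equation with coefficients bounded in $C^{k-2,1/2}$, the interior parabolic $C^{k,1/2}$ norm of a solution is at most a constant times the sum of its supremum and the parabolic $C^{k-2,1/2}$ norm of the right side. This is Schauder's estimate (Krylov 1996, Chapter 8).

Schauder's estimate at scale $\sqrt s$ shows that $\nabla K^u_s$ obeys the Gaussian bound with an extra factor $s^{-1/2}$. Applying it at unit scale, first in $a$ and then in $z$ to the $a$-derivatives, proves the first inequality.

For the second, let $\omega=d\mathrm{vol}_u/d\mathrm{vol}_v$ and
$$I(s)=\int K^u_{t-s}(z,y)K^v_s(y,a)\,d\mathrm{vol}_u(y).$$
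Then $I(0+)=\omega(a)K_t^u(z,a)$ and $I(t-)=K_t^v(z,a)$. Integration by parts gives
$$2I'(s)=\int\langle dK^u_{t-s},dK^v_s\rangle_u\,d\mathrm{vol}_u-\int\langle d(\omega K^u_{t-s}),dK_s^v\rangle_v\,d\mathrm{vol}_v .$$
Hence
$$|I'(s)|\le C\|g_u-g_v\|_{C^1}\,[s(t-s)]^{-1/2}e^{-|z-a|^2/C}.$$
Integrating in $s$ gives the required pointwise bound on $K^u-K^v$.

In each variable this difference satisfies
$$(\partial_t-\tfrac12\Delta_u)(K^u-K^v)=\tfrac12(\Delta_u-\Delta_v)K^v .$$
Apply Schauder's estimate as before, using (5.3) and the first inequality. ∎

## 5.3. The projection step.

Let $\lambda_u(x)\in M$ be such that $f_u(\lambda_u(x))$ is the point of the graph nearest to $x$. Let $\mathcal N$ be the tube of points $x=a+y$ with $a\in M$, $y$ normal at $a$, and $|y|\le R$.

**Lemma 5.1.2.** *For $x=a+y\in\mathcal N$, the point $\lambda_u(x)$ is unique. Let $\xi_u$ be the component of $\lambda_u(x)-a$ in $T_aM$. Then*
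$$|\xi_u|\le CR\delta,\qquad\xi_u-\xi_v=D\zeta(a)^{\mathsf T}y+O(R^2\delta\|\zeta\|_3).$$

**Proof.** Every minimizer is within $3R$ of $a$. Put the origin at $a$, and parametrize $M$ by $\xi+\phi(\xi)$, where $\xi\in T_aM$, $|\xi|\le4R$ and $\phi(\xi)\perp T_aM$. Here $\phi(0)=0$, $D\phi(0)=0$ and $D^2\phi=O(\sigma)$.

The function $E_u(\xi)=\frac12|f_u(\xi)-y|^2$ has Hessian $I+O(R\delta)$, and its gradient at $0$ is $O(R\delta)$. This proves uniqueness and the first bound.

For $|\xi|\le CR\delta$, since $\zeta(a)\perp T_aM$,
$$\nabla E_u-\nabla E_v=D\zeta^{\mathsf T}(f_u-y)+Df_v^{\mathsf T}\zeta=-D\zeta(a)^{\mathsf T}y+O(R^2\delta\|\zeta\|_3).$$
Evaluate at $\xi_v$, where $\nabla E_v=0$ and $\nabla E_u=(I+O(R\delta))(\xi_v-\xi_u)$. ∎

Far from $M$ the projection can jump. It is still Lipschitz in $u$ on average.

**Lemma 5.1.3.** *Let $\Omega\subset\mathbb R^p$ be a unit ball with center $x_0$, and put $r_0=\sigma^{-1}+\operatorname{dist}(x_0,M)$. Then*
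$$\int_\Omega|\lambda_u-\lambda_v|\,dx\le Cr_0^3\|\zeta\|_3 .$$

**Proof.** Put the origin at $x_0$, and let
$$\Phi(x)=\max_{b\in f_u(M)}\big(x\cdot b-\tfrac12|b|^2\big).$$
Fix $|x|\le2$, and set $b=f_u(\lambda_u(x))$ and $b'=f_u(\lambda_v(x))$.

As a function of the point $f_u(\lambda)$, the difference $\frac12|x-f_u(\lambda)|^2-\frac12|x-f_v(\lambda)|^2$ has Lipschitz constant at most $\kappa=Cr_0\|\zeta\|_3$. We may assume $0<\kappa\le1$, since otherwise the claim is trivial. The optimality of $\lambda_v(x)$ gives
$$\tfrac12|x-b'|^2\le\tfrac12|x-b|^2+\kappa|b'-b| .$$
Trying $b$ and $b'$ in the maximum, we get for every $\nu$
$$\Phi(x+\nu)-\Phi(x)-\nu\cdot b\ \ge\ \max\{0,\ \nu\cdot(b'-b)-\kappa|b'-b|\}.$$
Average over $\nu$ uniform in the ball of radius $2\kappa$. This gives
$$\kappa|b'-b|\le C\,[\mathbf E\Phi(x+\nu)-\Phi(x)].$$
Integrate against a fixed smooth $\chi\ge1_\Omega$ supported in $|x|\le2$, and move the average onto $\chi$. We have $\mathbf E\chi(\cdot-\nu)-\chi=O(\kappa^2)$, and $|\Phi|\le Cr_0^2$ on the relevant set. So $\int_\Omega|b'-b|\le Cr_0^2\kappa$. Since $f_u$ is uniformly bi-Lipschitz, the lemma follows. ∎

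## 5.4. The data.

Let $Q_0$ be the measure $w(a)\,da\,\varphi(y)\,dy$ on $\mathcal N$, where $\varphi$ is the standard Gaussian density on the normal space.

**Lemma 5.1.4.** *The following hold, in the sample case with probability $1-O(n^{-2})$.*

*(i) All sample points lie in $\mathcal N$.*

*(ii) For every $z\in M$ and every locally Lipschitz $\Psi$ with $|\Psi|+|\nabla\Psi|\le e^{-|z-a|/2}$ on the tube of radius $R+1$, we have $|\int_{\mathcal N}\Psi\,d(Q-Q_0)|\le\eta$. In particular, $\int_{\mathcal N}e^{-|z-a|/2}dQ\le C$.*

*(iii) For a given admissible $\Sigma$, dilated along with $M$, the sample and distribution versions of $q$, $F$ and $F^*$, composed with $\pi_\Sigma|_M$, differ by at most $C\varepsilon_n$ in $\|\cdot\|_4$. The same constants serve for each member of a smooth compact family.*

**Proof.** (i) The probability that $|Z|>R$ is smaller than every power of $\sigma$, and $n\le\sigma^{-a_0}$.

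(ii) In the distribution case, the density of $Q$ at $x=a+y$ is $(2\pi)^{-p/2}\int w(b)e^{-|x-b|^2/2}db$. In the coordinates of Lemma 5.1.2,
$$|x-b|^2=|\xi|^2+|y|^2+O(\sigma R^3).$$
Points $b$ outside that chart contribute $O(\sigma\varphi(y))$. Also $J=1+O(\sigma R)$. Thus $dQ/dQ_0=1+O(\sigma R^3)$ on $\mathcal N$, which proves this case.

For a sample, cut $\mathcal N$ into cells by a cubic grid of side $s=\sigma^{1/(p+1)}$. There are polynomially many cells, each of probability at most $C\sigma^d$. By Bernstein's inequality, the two versions of $Q$ differ by at most $C\varepsilon_n\le C\sigma$ on every cell. Replace $\Psi$ by a constant on each cell. The two integrals then differ by at most $Cs+CR^ps^{-p}\sigma\le\eta$.

(iii) With $G$ as in Theorem 4.1,
$$(q,\ q(F-G))(z)=\int(1,\ x-G(z))\,K_t(z,\pi_\Sigma x)\,dQ(x).$$
As in (i), we may discard the event $|Z|>R$. Off this event,
$$|\pi_\Sigma X-\pi_\Sigma Y|\le C|Z|,\qquad|X-G(z)|\le C|Z|+C|z-\pi_\Sigma X|.$$
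Apply Lemma 5.1.1 on $\Sigma$. Each $z$-derivative of the integrand of order at most six is bounded by $C(1+|Z|)e^{-|z-\pi_\Sigma X|/2}$. This is at most $CR$, and its second moment is at most
$$C\,\mathbf E e^{C|Z|}\ \mathbf Ee^{-|z-\pi_\Sigma Y|}\le C\sigma^d .$$
Bernstein's inequality on a net of mesh $n^{-2}$ bounds the errors in the derivatives of order at most five by $C(\varepsilon_n+R\varepsilon_n^2)\le C\varepsilon_n$. The sixth derivatives control the error between net points.

Since $q$ is bounded below, the claim follows for $q$ and $F$. It follows for $F^*$ from (3.2) and Lemma 5.1.1. ∎

## 5.5. The iteration is nearly linear.

**Proof of Theorem 5.1.** Let $k\in\{3,4\}$, and put
$$(q_u,r_u)(z)=\int(1,\ x-z)\,K_t^u(z,\lambda_u(x))\,dQ(x),\qquad W_u=r_u/q_u .$$
With the plain smoother, the new surface is the image of $\iota+W_u$. Theorem 4.1 and Lemma 5.1.4(iii), with $\Sigma=M$, give
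$$\|q_0-w\|_4+\|r_0\|_4\le C\sigma.\tag{5.4}$$

*Step 1: points outside the tube.* In the sample case there are none. In the distribution case, Lemma 5.1.1 bounds their contribution to $\|(q_u-q_v,r_u-r_v)\|_k$ by
$$C\int_{\mathcal N^c}\big(\sigma^{-1}+\operatorname{dist}(x,M)\big)\big(\|\zeta\|_k+|\lambda_u-\lambda_v|\big)\,dQ .$$
The density of $Q$ is at most $C\sigma^{-d}e^{-\operatorname{dist}(x,M)^2/2}$. Cover $\mathcal N^c$ by unit balls and apply Lemma 5.1.3. The bound becomes $C\sigma^{-C}e^{-R^2/4}\|\zeta\|_k\le\eta\|\zeta\|_k$.

*Step 2: points inside the tube.* For $x=a+y\in\mathcal N$, Lemmas 5.1.1 and 5.1.2 give, in the norm $\|\cdot\|_{k,z}$,
$$K^u_t(\cdot,\lambda_u(x))-K_t^v(\cdot,\lambda_v(x))=\langle\nabla_aK_t(\cdot,a),D\zeta(a)^{\mathsf T}y\rangle+O\big(R^2\delta\|\zeta\|_ke^{-|z-a|}\big).$$
Multiply by $(1,x-z)$ and integrate. By Lemma 5.1.4(ii), the remainder contributes at most $\eta\|\zeta\|_k$.

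The same lemma applies to the main term and its first five $z$-derivatives, after division by $CR^2\|\zeta\|_3$. So we may replace $Q$ by $Q_0$ at a cost of $\eta\|\zeta\|_3$.

Under $Q_0$, the terms odd in $y$ vanish. Also $\int_{|y|\le R}yy^{\mathsf T}\varphi(y)\,dy$ equals the normal projector $\Pi_a$, up to an error $\eta$. What remains is
$$\Big(0,\ \int w(a)\,\Pi_aD\zeta(a)\,\nabla_aK_t(z,a)\,da\Big).$$
Since $\zeta$ is normal, the tangential part of $D\zeta$ is $O(\sigma|\zeta|)$. We may therefore drop $\Pi_a$, and replace $w(a)$ by $w(z)$, at a cost of $C\sigma\|\zeta\|_3$. Integration by parts then yields $(0,wL\zeta)$.

We have shown that
$$\|q_u-q_v\|_k+\|r_u-r_v-wL\zeta\|_k\le\eta\|\zeta\|_k .$$
Lemma 5.1.1 also gives
$$\|L\phi\|_5\le C\sup|\phi|.\tag{5.5}$$
With (5.4), these imply $\|q_u-w\|_4\le\eta$ and $\|r_u\|_4\le C\delta$. Taking quotients,
$$\|W_0\|_4\le C\sigma,\qquad\|W_u-W_v-L\zeta\|_k\le\eta\|\zeta\|_k.\tag{5.6}$$

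*Step 3: the corrected smoother.* In the metric $g_u$, the function $\mathcal C_{\log q_u}(\iota+W_u)$ is a sum of contractions of two factors. The first is built from $\mathrm{Ric}$, $\nabla\log q_u$ and $\nabla^2\log q_u$. The second is a second or third covariant derivative of $\iota+W_u$.

Each factor has supremum at most $\eta$. Each is uniformly Lipschitz in $u$, from $\|\cdot\|_3$ to the supremum norm. The second is $O(\sigma)$ at $u=0$. Hence the sum is $O(\sigma)$ at $u=0$ and has Lipschitz constant at most $\eta$.

By Lemma 5.1.1 and (5.3), the operators $P_t^u$ and $P_t^u-P_t^v$, from the supremum norm to $\|\cdot\|_k$, have norms at most $C$ and $C\delta\|\zeta\|_k$. So (5.6) still holds when $W_u$ includes the correction.

*Step 4: returning to a graph.* The field $L\zeta$ is almost normal. Indeed, $L\zeta(z)=-\int\Delta K_t(z,a)\zeta(a)\,da$, and
$$(I-\Pi_z)\zeta(a)=(\Pi_a-\Pi_z)\zeta(a).$$
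So the tangential part of $L\zeta$ has norm at most $C\sigma\sup|\zeta|$ in $\|\cdot\|_4$.

Let $\psi_u=\pi\circ(\iota+W_u)$. On $M$ the derivative of $\pi$ is the tangent projector, and its higher derivatives are $O(\sigma)$. Thus (5.6) gives
$$\|\psi_u-\iota\|_4\le\eta\delta,\qquad\|\psi_u-\psi_v\|_3\le\eta\|\zeta\|_3 .$$
By (5.1), the inverses $\chi_u=\psi_u^{-1}$ satisfy the same bounds.

Write $\iota+W_u-\psi_u=Lu+N_u$. Then $\|N_u\|_4\le\eta\delta$ and $\|N_u-N_v\|_3\le\eta\|\zeta\|_3$. Since $Tu=(Lu+N_u)\circ\chi_u$,
$$\begin{aligned}Tu-Lu={}&[(Lu)\circ\chi_u-Lu]+N_u\circ\chi_u,\\Tu-Tv-L\zeta={}&[(L\zeta)\circ\chi_u-L\zeta]+(N_u-N_v)\circ\chi_u\\&+[(Lv+N_v)\circ\chi_u-(Lv+N_v)\circ\chi_v].\end{aligned}$$
Each term has the required bound by (5.1) and (5.5). ∎

## 5.6. Convergence, and the bias of the limit.

**Proof of Theorem 3.1.** On $\mathbb R^d$, the operator $-\Delta P_t$ is convolution with a function $\Lambda$ whose Fourier transform is $|\omega|^2e^{-c^2|\omega|^2/2}$. The maximum of this transform is $2/(ec^2)$. By the spectral radius formula in the algebra $L^1(\mathbb R^d)$,
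$$\|\Lambda^{*N}\|_{L^1}^{1/N}\longrightarrow\frac2{ec^2}.$$

On $M$, the kernel of $L^N$ is $(-\Delta)^NK_{Nt}$. Fix $N$ and let $\sigma\to0$. By the small time asymptotics of the heat kernel, $K_{Nt}(z,\cdot)$ converges in normal coordinates to the Euclidean kernel, locally uniformly and uniformly in $z$. The bounds of Lemma 5.1.1 extend this convergence to derivatives and to their $L^1$ norms. So the norm of $L^N$ on bounded functions tends to $\|\Lambda^{*N}\|_{L^1}$.

Choose $\theta_1$ with $2/(ec^2)<\theta_1<\theta$. Using (5.5) for one factor of $L$, we can fix $N$ so that $\|L^N\phi\|_k\le\theta_1^N\|\phi\|_k$ for $k=3,4$ and all small $\sigma$. Define
$$\|\phi\|_k^*=\sum_{j=0}^{N-1}\theta_1^{-j}\|L^j\phi\|_k .$$
Then
$$\|\phi\|_k\le\|\phi\|_k^*\le C\|\phi\|_k,\qquad\|L\phi\|^*_k\le\theta_1\|\phi\|_k^* .$$

Let $\mathcal U^*=\{u\text{ normal}:\|u\|^*_4\le\delta\}$. This subset of $\mathcal U$ is complete for $\|\cdot\|_3^*$, by lower semicontinuity of Hölder norms. Theorem 5.1 shows that, for small $\sigma$, $T$ maps $\mathcal U^*$ into itself and contracts $\|\cdot\|_3^*$ by the factor $\theta_1+\eta\le\theta$. It therefore has a unique fixed point $u_\infty\in\mathcal U^*$, and $\|u_\infty\|_3\le C\|T0\|_3\le C\sigma$.

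From an admissible start, Theorem 4.1, Lemma 5.1.4(iii) and (5.2) give $\|u_1\|_4\le C\sigma$. Thus $u_1\in\mathcal U^*$, and $\|u_j-u_\infty\|_3\le C\sigma\theta^j$. Returning to the original units multiplies distances by $\sigma$. ∎

**Proof of Theorem 3.2.** In the original units, let $v$ be the claimed leading term. That is, $v=\sigma^2b_1(M)$ in (a), $v=\sigma^4B$ in (b), and $v=0$ in (c). Let $\kappa=4$ in (a) and $\kappa=6$ otherwise.

The graph of $v$ belongs to a smooth family $M_s=\{z+s\,b(z)\}$ with $b$ a fixed normal field, and $M_s$ is admissible for small $s$. By Theorem 4.1, $b_i(M_s)=b_i(M)+O(s)$. Theorem 4.2 then gives $Tv=v+O(\sigma^\kappa)$ in every $C^k$ in the distribution case.

Pass to the dilated units. By Lemma 5.1.4(iii) and (5.2), in both cases
$$\|Tv-v\|_3\le C(\sigma^{\kappa-1}+\varepsilon_n).$$
Since $v\in\mathcal U^*$, the contraction gives $\|u_\infty-v\|_3^*\le(1-\theta)^{-1}\|Tv-v\|_3^*$. Multiply by $\sigma$. ∎

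# Chapter 6. Examples

These examples concern uniform densities in the distribution case. They can be computed directly, and so check the general formulas.

## Example 6.1. The circle.

Start from a concentric circle, with $h=\sigma$. All iterates are circles, and the limiting radius solves $r=r^*e^{-\sigma^2/(2r^2)}$. By (2.1),
$$r=\rho+\frac{\sigma^6}{6\rho^5}+O(\sigma^8).$$
The order in the Corollary is therefore attained. Hastie's demonstration circle has $\rho=5$ and $\sigma=1$. Its model bias is about $0.1$, while the term displayed above is about $0.00005$.

The shape of the kernel matters. A running mean with variance $\sigma^2$ multiplies the radius by $\sin\sqrt{3s}/\sqrt{3s}$, where $s=\sigma^2/\rho^2$. One step from the true circle then leaves the bias $-\sigma^4/(20\rho^3)+O(\sigma^6)$.

## Example 6.2. The sphere.

For a sphere of radius $\rho$ in $\mathbb R^3$, (4.3) gives $r^*=\rho+\sigma^2/\rho+O(\sigma^6)$. With the plain smoother and $h=\sigma$, the limiting radius solves $r=r^*e^{-\sigma^2/r^2}$. Hence
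$$r=\rho-\frac{\sigma^4}{2\rho^3}+O(\sigma^6).$$
This agrees with the Corollary, since the Gaussian curvature is $\rho^{-2}$ and $H$ points inwards with length $2/\rho$.

# Chapter 7. Discussion and conclusions

## 7.1. Related work.

### 7.1.1. Bias.

The two biases, their opposite signs and the leading order circle calculation are due to Hastie (1984); see also Hastie and Stuetzle (1989). Later work addressed them separately. Banfield and Raftery (1992) reduced estimation bias by smoothing residuals. Tibshirani (1992) removed model bias by replacing self consistency with a mixture model. We know of no earlier account of the second cancellation, its Ricci obstruction or the barrier at order six.

### 7.1.2. Convergence.

Duchamp and Stuetzle (1996) showed that principal curves in the plane are saddle points of the distance function. Meng and Perez (2026) prove convergence for a penalized version of the algorithm, under conditions on the start, and note that a proof for the original algorithm is still unavailable. Theorem 3.1 gives one for the kernel smoother in the small noise model.

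The kernel version is closely related to the batch self-organizing map (Mulier and Cherkassky 1995). Fourier analysis of such a map about a flat configuration, with a critical ratio of neighborhood width to transverse scatter, goes back to Ritter and Schulten (1988). Our constant $2/e$ comes from the same kind of linear calculation. Chapter 5 adds nonlinear control on a curved surface, uniformly for a fixed data set.

### 7.1.3. Manifold fitting.

Under small Gaussian noise, Fefferman et al. (2019) and Li and Yao (2026) obtain Hausdorff error $O(\sigma^2)$. With a bandwidth of order $\sigma$, the log-density ridge of Qiao and Yao (2026) has error $O_P(\sigma^2+\sigma\varepsilon_n)$, and its leading bias is a multiple of $H$. They also report work of Zhu et al. that cancels the leading curvature bias by combining smoothing scales.

Theorem 3.2(c) has the same sampling term as the ridge, with $\sigma^6$ in place of $\sigma^2$. It assumes more: a smooth surface and density, a known $\sigma$, and an admissible start. Consistent recovery at a fixed noise level is a different problem, treated by Genovese et al. (2012) and Fefferman et al. (2023).

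## 7.2. Conclusions.

For smooth closed surfaces with small Gaussian noise and an admissible start:

- The bandwidth $h=\sigma$ cancels the leading biases for every shape, and the algorithm converges at that bandwidth.
- The next term is governed by Ricci curvature and by variation of the density. It is absent for uniformly sampled curves, and a linear correction removes it in general.
- At order six, the model bias distinguishes curves with the same length and design, so a linear smoother that sees only these cannot remove it.

Theorem 3.3 concerns one step of a linear smoother and is not a minimax bound for arbitrary estimators. We make no claim about surfaces with boundary, about starting from the principal component line, or about bandwidths with $h^2\le2\sigma^2/e$.
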